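# Change-Point Estimation via Sketching: A Proof Without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chi and Wu proposed to detect and localize a sparse change in a high-dimensional stream by running the LASSO on differences of cyclic Gaussian sketches. Their guarantee rests on a LASSO error bound that requires a restricted eigenvalue property. We give a short proof that needs neither ingredient. It examines the sketching matrix in one direction, that of the change, and uses only scalar Gaussian and chi-square tail bounds. The guarantee as printed is false: its normalization is inconsistent, and two hypotheses used in its proof are omitted. We give counterexamples and prove the corrected statement, with the original signal-to-noise rate, threshold and localization accuracy.**

***Index Terms*—streaming data, change-point detection, sketching, LASSO, restricted eigenvalues**

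## I. Introduction

When a data stream is too large to store, an abrupt change must be found from a compressed record. Chi and Wu [1] keep one noisy linear measurement of each data vector and reuse $m$ Gaussian measurement vectors periodically. Subtracting measurements one period apart cancels the background, and the LASSO is applied to what remains. Their main theorem says that a $k$-sparse change in dimension $p$ is detected, and located within $m$ time steps, once its size exceeds a multiple of $\sigma\sqrt{k\log p/m}$, where $\sigma$ is the noise level.

The argument in [1] is brief because it quotes an estimation error bound for the LASSO [2]. That bound assumes that the sketching matrix is bounded below on an entire cone of nearly sparse vectors. Verifying this assumption is the hard part of a complete proof.

We show that this part can be dropped. Detection requires only that the LASSO output be zero far from the change and large at the change. The first fact follows from the definition of the minimizer. The second follows by taking one inner product, with the sketch of the change itself.

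Section II sets up the model. Section III states and proves the theorem and relates the proof to earlier work. Section IV shows why the printed statement must be corrected, and Section V concludes.

## II. Problem Formulation and Backgrounds

### A. Data stream model

The stream consists of $n$ vectors in $\mathbb R^p$, with $p\ge2$. The vector $\beta_t$ equals an arbitrary $\beta$ for $t\le t^\star$, and equals $\beta+\Delta$ for $t>t^\star$. The change $\Delta$ has at most $k$ nonzero entries, where $1\le k\le p$. In particular, $\|\Delta\|_1\le\sqrt k\,\|\Delta\|_2$.

### B. Sketching framework

Draw $x_1,\dots,x_m$ independently from $\mathcal N(0,s^2I_p)$ and set $x_{t+m}=x_t$. We leave the scale $s>0$ free. The observations are

$$y_t=x_t^T\beta_t+\epsilon_t,\qquad t=1,\dots,n,$$

where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2/2)$, independent of the sketching vectors, and $\sigma>0$.

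For $m\le t\le n-m$, let $X_t$ have rows $x_i^T$, let $z_t$ have entries $y_i-y_{i-m}$, and let $e_t$ have entries $\epsilon_i-\epsilon_{i-m}$, where $t<i\le t+m$. Each $X_t$ has i.i.d. $\mathcal N(0,s^2)$ entries. Each $e_t$ involves $2m$ distinct noise variables, so it is $\mathcal N(0,\sigma^2I_m)$ and independent of $X_t$. By periodicity,

$$z_t=e_t\quad\text{if }|t-t^\star|\ge m,\qquad\qquad z_{t^\star}=X_{t^\star}\Delta+e_{t^\star}.\tag{1}$$

### C. Two tail bounds

The proof uses two elementary facts.

- **(G1)** Suppose the coordinates of $v\in\mathbb R^p$ are centered Gaussian with variance at most $\rho^2$, not necessarily independent. Then $\|v\|_\infty\le\rho\sqrt{2.5\log p}$, except with probability at most $2p^{-1/4}$.
- **(G2)** If $g\sim\mathcal N(0,I_m)$, then each of the inequalities $\|g\|_2^2\le 5m/4$ and $\|g\|_2^2\ge m/2$ fails with probability at most $e^{-m/80}$.

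The first is a union bound over $\mathbb P(|\mathcal N(0,1)|>r)\le2e^{-r^2/2}$. The second is the Chernoff bound $(ae^{1-a})^{m/2}$ for the chi-square tail beyond $am$, at $a=5/4$ and $a=1/2$.

## III. Change-point Detection and Estimation

The procedure of [1] has two stages, with parameters $\lambda,\gamma>0$.

- **Filtering:** for each $m\le t\le n-m$, take any
$$\hat\eta_t\in\operatorname*{argmin}_{\eta\in\mathbb R^p}\ \|z_t-X_t\eta\|_2^2+\lambda\|\eta\|_1,$$
and put $\xi_t=\|\hat\eta_t\|_2$.
- **Thresholding:** if $\max_t\xi_t\ge\gamma$, report a change at a maximizer $\hat\tau$ of $\xi_t$. Otherwise report no change.

Theorem 1 of [1] takes $s^2=1/p$ and $\lambda=4\sigma\sqrt{\log p}$. It asserts that, for universal constants $c_1,c_2,C$, the condition

$$\|\Delta\|_2>C\sigma\sqrt{\frac{k\log p}{m}}\tag{2}$$

gives detection with $\gamma=\|\Delta\|_2/2$, and $|\hat\tau-t^\star|<m$, with probability at least $1-c_1np^{-c_2}$.

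Three corrections are needed, as Section IV shows.

1. The rate (2) belongs to the normalization $s=1$, $\lambda\asymp\sigma\sqrt{m\log p}$.
2. The change must lie away from the ends of the stream. The proof in [1] evaluates $\xi_{t^\star}$, which is defined only when $m\le t^\star\le n-m$.
3. The threshold $\|\Delta\|_2/2$ needs a lower bound on $m$ even when the noise is tiny. The proof in [1] needs one implicitly, since the standard restricted eigenvalue guarantee for Gaussian matrices requires $m\gtrsim k\log p$ [3].

### A. Performance Analysis

**Theorem 1** (Single change-point). *Let $m\le t^\star\le n-m$, and suppose that*

$$\lambda\ge4s\sigma\sqrt{m\log p},\qquad\|\Delta\|_2\ge\frac{64\,\lambda\sqrt k}{s^2m}.\tag{3}$$

*With probability at least $1-n(2p^{-1/4}+e^{-m/80})$, the following hold.*

*(a) We have $\xi_{t^\star}>0$, and $\xi_t=0$ whenever $|t-t^\star|\ge m$. Hence every maximizer $\hat\tau$ satisfies $|\hat\tau-t^\star|<m$.*

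*(b) If also $m\ge256^2\,k\log p$, then $\xi_{t^\star}>\|\Delta\|_2/2$. Hence the change is detected with $\gamma=\|\Delta\|_2/2$, or with any smaller positive threshold.*

*Under the hypothesis of (b), the probability is at least $1-3np^{-1/4}$.*

For $s=1$ and $\lambda=4\sigma\sqrt{m\log p}$, condition (3) follows from (2) with $C=256$. This case is the corrected theorem of [1].

*Proof.* Dividing $z_t$, $X_t$ and $\sigma$ by $s$, and $\lambda$ by $s^2$, preserves both the minimizers and (3). So assume $s=1$.

*Step 1: the good event.* Given $e_t$, the coordinates of $X_t^Te_t$ are $\mathcal N(0,\|e_t\|_2^2)$. By (G1) and (G2), except with probability $\delta=2p^{-1/4}+e^{-m/80}$,

$$\|X_t^Te_t\|_\infty\le\sigma\sqrt{\tfrac{25}{8}\,m\log p}\le0.45\,\lambda.\tag{4}$$

Write $X=X_{t^\star}$ and define

$$u=\frac{\Delta}{\|\Delta\|_2},\qquad P=I_p-uu^T,\qquad g=Xu,\qquad w=\frac{PX^Tg}{\|g\|_2^2}.$$

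Then $X^Tg/\|g\|_2^2=u+w$. Since $Pu=0$, the jointly Gaussian $XP$ and $g\sim\mathcal N(0,I_m)$ are uncorrelated, hence independent. Given $g$, therefore, $w\sim\mathcal N(0,P/\|g\|_2^2)$. By (G1) and (G2) again, except with probability $\delta$,

$$\|g\|_2^2\ge m/2,\qquad\|w\|_\infty\le\sqrt{5\log p/m}.\tag{5}$$

There are at most $n-1$ windows, so (4) for all $t$ and (5) hold together with probability at least $1-n\delta$. If $m\ge20\log p$, then $n\delta\le3np^{-1/4}$. We work on this event.

*Step 2: comparison with the truth.* Suppose $z_t=X_t\theta+e_t$. The objective at $\hat\eta_t$ is at most its value at $\theta$, so

$$\|X_t(\hat\eta_t-\theta)\|_2^2+\lambda\|\hat\eta_t\|_1\le2\langle X_t^Te_t,\hat\eta_t-\theta\rangle+\lambda\|\theta\|_1.$$

By (4), the first term on the right is at most $0.9\lambda(\|\hat\eta_t\|_1+\|\theta\|_1)$. Thus

$$\|X_t(\hat\eta_t-\theta)\|_2^2+0.1\,\lambda\|\hat\eta_t\|_1\le1.9\,\lambda\|\theta\|_1.$$

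For $|t-t^\star|\ge m$, (1) lets us take $\theta=0$, which gives $\hat\eta_t=0$. For $t=t^\star$, take $\theta=\Delta$ and write $\hat\eta=\hat\eta_{t^\star}$. Then

$$\|\hat\eta\|_1\le19\sqrt k\,\|\Delta\|_2,\tag{6}$$

and, by (3) and (5),

$$\|X(\hat\eta-\Delta)\|_2^2\le2\lambda\sqrt k\,\|\Delta\|_2\le\tfrac1{32}\,m\|\Delta\|_2^2\le\tfrac1{16}\,\|g\|_2^2\|\Delta\|_2^2.\tag{7}$$

*Step 3: one inner product.* Since $X\Delta=\|\Delta\|_2\,g$, the Cauchy–Schwarz inequality and (7) give

$$\langle u+w,\hat\eta\rangle=\frac{\langle g,X\hat\eta\rangle}{\|g\|_2^2}=\|\Delta\|_2+\frac{\langle g,X(\hat\eta-\Delta)\rangle}{\|g\|_2^2}\ge\tfrac34\|\Delta\|_2.\tag{8}$$

So $\hat\eta\ne0$, which completes (a). Finally, by (8), (5) and (6),

$$\xi_{t^\star}\ge\langle u,\hat\eta\rangle\ge\tfrac34\|\Delta\|_2-\|w\|_\infty\|\hat\eta\|_1\ge\Big(\tfrac34-19\sqrt{\tfrac{5k\log p}{m}}\Big)\|\Delta\|_2.$$

Since $19\sqrt5/256<1/4$, this proves (b). □

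Several consequences follow; none is needed for the proof above.

*False alarms.* If the stream has no change, Step 2 applies with $\theta=0$ in every window. The first inequality in (3) then gives $\xi_t=0$ for all $t$, with probability at least $1-n\delta$.

*Window length.* Take $s=1$, $\lambda=4\sigma\sqrt{m\log p}$ and $\mathrm{SNR}=\|\Delta\|_2^2/\sigma^2$. Condition (3) and the hypothesis of (b) combine to

$$m\ge\frac{256^2\,k\log p}{\min\{\mathrm{SNR},1\}}.$$

So the hypothesis of (b) is automatic when $\mathrm{SNR}\le1$. Part (a) does not use it: $m\ge20\log p$ already gives probability $1-3np^{-1/4}$, whatever the sparsity.

*The printed parameters.* The theorem also covers $s^2=1/p$ and $\lambda=4\sigma\sqrt{\log p}$ exactly as in [1], provided $m\le p$. The signal condition then reads $\|\Delta\|_2\ge256\,\sigma(p/m)\sqrt{k\log p}$.

*Large $k$.* Part (b) also holds when $m\ge2^{17}L$, where $L=k\log(ep/k)$, with probability at least $1-4np^{-1/4}$. To see this, let $b=\max_{|S|=k}\|w_S\|_2$. Apart from its $k$ largest entries, $w$ has entries of size at most $b/\sqrt k$. Hence (6) gives

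$$|\langle w,\hat\eta\rangle|\le b\,(\xi_{t^\star}+19\|\Delta\|_2).$$

If $b\le1/80$, then (8) yields $\xi_{t^\star}\ge\frac{41}{81}\|\Delta\|_2$. Given $g$, the Gaussian vector $\|g\|_2w_S$ has covariance at most $I_k$, so $\mathbb E[\exp(\|g\|_2^2\|w_S\|_2^2/4)\mid g]\le2^{k/2}$. When $\|g\|_2^2\ge m/2$, Markov's inequality and a union bound over $S$ give

$$\mathbb P(b>1/80\mid g)\le e^L\,2^{k/2}e^{-m/51200}\le e^{-L}\le1/p,$$

where we used $L\ge\max\{k,\log p\}$.

### B. Comparisons to Related Work

The model, the procedure and the form of the guarantee are due to Chi and Wu [1], who build on Soh and Chandrasekaran [4]. We know of no other published proof of their theorem. Their argument applies [2, Corollary 1], which assumes a restricted eigenvalue condition. For Gaussian matrices, that condition is proved in [3] using Gordon's comparison inequality and Gaussian concentration. Alternatives use covering arguments and restricted isometries [5], or lower tails of quadratic forms [6]. Recent treatments of such lower bounds, such as [7] and [8], also use Gordon's theorem.

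Each of these routes bounds $\|Xh\|_2$ from below simultaneously for all $h$ in a cone. The present proof bounds it for the single vector $u$, and otherwise controls only the coordinates of $w$ and $X_t^Te_t$. It uses no cone condition, net or comparison inequality. It does not recover the estimation rate for $\|\hat\eta-\Delta\|_2$, which is an intermediate step in [1] but is not part of the theorem.

The individual tools are known. Step 2 is the classical "slow rate" argument for the LASSO; see [9]. The splitting $X=gu^T+XP$ and the score vector $g$ come from the de-biased LASSO [10], [11], and are the closest antecedent of Step 3. Van de Geer [12, Lemma 2.1] similarly bounds one LASSO coordinate in terms of the $\ell_1$ estimation error. The vector $u+w$ can also be viewed as an inexact dual certificate, in the spirit of [13]. Separating the $k$ largest entries of $w$ is a standard device in Gaussian width calculations [8]. Our observation is that, in the direction of $\Delta$ itself, the crude bound (6) can replace an estimation error bound.

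Cho, Kley and Li [14] detect changes in regression by scanning an $\ell_\infty$ covariance statistic, without fitting a LASSO. Part (a) is related, because $\hat\eta_t\ne0$ exactly when $2\|X_t^Tz_t\|_\infty>\lambda$. Their statistic differs from $\xi_t$, and their result does not address the threshold in (b).

## IV. Examples

These examples justify the corrections in Section III. Fix any positive $c_1,c_2,C$, take $k=1$, and let $p\to\infty$. In the first three examples,

$$m=\lceil\log^3p\rceil,\qquad n=2m,\qquad\|\Delta\|_2=2C\sigma\sqrt{\log p/m}.$$

Thus (2) holds, $m\gg k\log p$, and $1-c_1np^{-c_2}\to1$. There is one window, so we drop its index.

Consider the laws of the sketching vectors and observations with and without the change. Conditioning on the sketching vectors shows that their Kullback–Leibler divergence is

$$D=\sum_{t>t^\star}\frac{\mathbb E(x_t^T\Delta)^2}{\sigma^2}=\frac{(n-t^\star)\,s^2\|\Delta\|_2^2}{\sigma^2}.$$

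If $D\to0$, Pinsker's inequality shows that the two laws converge in total variation distance, so no test can distinguish them.

**Example 1** (The printed statement). Let $s^2=1/p$, $\lambda=4\sigma\sqrt{\log p}$ and $t^\star=m$. Then $D=4C^2\log p/p\to0$. Without a change, $\xi=0$ with probability tending to one, by the remark on false alarms. The same is therefore true with the change, which is missed at every positive threshold.

**Example 2** (Rescaling only the sketches). Let $s=1$, keep $\lambda=4\sigma\sqrt{\log p}$, and suppose there is no change, so that $z=e$. With probability tending to one,

$$\|e\|_2^2\ge\sigma^2m/2,\qquad\|X^Te\|_\infty\le\|e\|_2\sqrt{2.5\log p},\qquad XX^T\succeq\tfrac p4I_m.$$

The last bound follows from $\mathbb E\|XX^T/p-I_m\|_F^2=m(m+1)/p\to0$. The least-norm solution of $X\eta=e$ then has $\|\eta\|_1\le\sqrt p\,\|\eta\|_2\le2\|e\|_2$. Comparing objectives gives $\|e-X\hat\eta\|_2^2\le2\lambda\|e\|_2\le\|e\|_2^2/4$ for large $p$. Hence

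$$\tfrac12\|e\|_2^2\le\langle X^Te,\hat\eta\rangle\le\|e\|_2\sqrt{2.5\log p}\;\|\hat\eta\|_1.$$

For a design with a joint density and $\lambda>0$, the LASSO solution is almost surely unique and has at most $m$ nonzero entries [15]. So $\xi\ge\|\hat\eta\|_1/\sqrt m\ge\sigma/\sqrt{20\log p}$. This eventually exceeds the threshold $\|\Delta\|_2/2\le C\sigma/\log p$, and a false alarm occurs with probability tending to one. Thus $\lambda$ must be rescaled too.

**Example 3** (A change at the boundary). Let $s=1$, $\lambda=4\sigma\sqrt{m\log p}$ and $t^\star=n-1$. Then $D=4C^2\log p/m\to0$, and the change is missed as in Example 1.

**Example 4** (A short window). Let $s=m=t^\star=1$, $n=2$ and $\|\Delta\|_2=1$. Choose $\sigma\le1$ small enough for (2), and take any $\lambda>0$. The scalar $z$ is $\mathcal N(0,1+\sigma^2)$. It is fitted exactly by a one-sparse vector of $\ell_1$ norm $|z|/\|x_1\|_\infty$. Comparing objectives gives

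$$\xi\le\|\hat\eta\|_1\le|z|/\|x_1\|_\infty\to0$$

in probability. The threshold $1/2$ therefore misses the change with probability tending to one, so (2) alone cannot imply part (b).

## V. Conclusions

Once its normalization is corrected and its implicit hypotheses are stated, the theorem of [1] follows from two tail bounds, one comparison of objective values and one inner product. The constants have not been optimized. Example 4 shows that the threshold $\|\Delta\|_2/2$ requires some lower bound on the window length, but we have not shown that the order $k\log(ep/k)$ is the smallest possible. The informal extension to atomic norms in [1] is not part of the theorem and is not treated here.

## References

[1] Y. Chi and Y. Wu, "Change-point estimation of high-dimensional streaming data via sketching," in *Proc. Asilomar Conference on Signals, Systems and Computers*, 2015.

[2] S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers," in *Advances in Neural Information Processing Systems*, 2009, pp. 1348–1356.

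[3] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *Journal of Machine Learning Research*, vol. 11, pp. 2241–2259, 2010.

[4] Y. S. Soh and V. Chandrasekaran, "High-dimensional change-point estimation: Combining filtering with convex optimization," arXiv:1412.3731, 2014.

[5] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Uniform uncertainty principle for Bernoulli and subgaussian ensembles," arXiv:math/0608665, 2006.

[6] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

[7] P. C. Bellec, "The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime," arXiv:2501.02601, 2025.

[8] A. S. Bandeira, A. Singer, and T. Strohmer, *Mathematics of Data Science*, arXiv:2607.11938, 2026, Section 15.2.1.

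[9] M. Hebiri and J. C. Lederer, "How correlations influence Lasso prediction," arXiv:1204.1605, 2012.

[10] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society, Series B*, vol. 76, no. 1, pp. 217–242, 2014.

[11] P. C. Bellec and C.-H. Zhang, "De-biasing the Lasso with degrees-of-freedom adjustment," arXiv:1902.08885, 2019.

[12] S. van de Geer, "Worst possible sub-directions in high-dimensional models," arXiv:1403.7023, 2014.

[13] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, no. 11, pp. 7235–7254, 2011.

[14] H. Cho, T. Kley, and H. Li, "Detection and inference of changes in high-dimensional linear regression with non-sparse structures," arXiv:2402.06915, 2024.

[15] R. J. Tibshirani, "The lasso problem and uniqueness," *Electronic Journal of Statistics*, vol. 7, pp. 1456–1490, 2013.
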